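# A Short Analysis of Kernel Regression with Laplacian Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lafferty and Wasserman (2007) stated a formula for the asymptotic risk of kernel regression with a graph Laplacian penalty. They concluded from it that the unlabeled data leave the rate of convergence unchanged. We give a short, elementary proof. We substitute an explicit approximation into the normal equations and control the error by one weighted sum of squares. The argument gives a sharper remainder and identifies the constants, which must be allowed to depend on the penalty. It also shows that the estimator agrees, to first order, with a kernel smoother that ignores the unlabeled data.

## 1 Introduction

Consider a regression sample in which $X_1,\ldots,X_N\in\mathbb R^D$ are all observed, but responses $Y_1,\ldots,Y_n$ are available only for the first $n$ points. Write $p$ for the design density and $m$ for the regression function. Given a kernel $K$ and a positive definite bandwidth matrix $H$, let $K_H(y,z)=K(H^{-1/2}(y-z))$. For $\gamma\ge0$, the Laplacian regularized estimator $(\widetilde m(X_1),\ldots,\widetilde m(X_N))$ minimizes

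$$\sum_{i=1}^N\sum_{j=1}^n K_H(X_i,X_j)(Y_j-\theta_i)^2+\gamma\sum_{i=1}^N\sum_{j=1}^N K_H(X_i,X_j)(\theta_i-\theta_j)^2 \tag{1}$$

over $\theta\in\mathbb R^N$. The main result of Lafferty and Wasserman (2007) is their Theorem 2. For $D\ge2$, it gives the asymptotic mean squared error (MSE) at a point $x$ as

$$\frac{c_1\mu\sigma^2}{n(\mu+\gamma)p(x)|H|^{1/2}}+\left(\frac{c_2(\mu+\gamma)}{\mu}\Big(I-\frac\gamma\mu\Delta_{p,H}\Big)^{-1}\Delta_{p,H}m(x)\right)^2+o(\operatorname{tr}H). \tag{2}$$

Here $\mu$ is the probability that a point is labeled, $c_1$ and $c_2$ are unspecified constants, and

$$\Delta_{p,H}m=\tfrac12\operatorname{tr}(\mathcal H_mH)+\frac{\nabla p^TH\nabla m}{p},$$

where $\mathcal H_m$ is the Hessian. The theorem is stated without regularity conditions. We use the following ones.

> **Model (M).** The $X_i$ are independent with a bounded density $p$ that is positive and differentiable at $x$. The function $m$ is bounded and twice differentiable at $x$. Given the design, the errors $\epsilon_j=Y_j-m(X_j)$ are uncorrelated, with mean $0$ and variance $\sigma^2$.

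> **Kernel (K).** $K$ is an even probability density with $\int uu^TK(u)\,du=\nu I$ and $K(u)\le C(1+|u|)^{-2D-8}$. The Gaussian kernel and the usual compactly supported kernels qualify.

> **Tuning (T).** As $n\to\infty$, we have $H\to0$ and $n|H|^{1/2}\to\infty$, and $\gamma N/n$ stays bounded.

Lafferty and Wasserman defer the proof to a full version of their paper. We have not seen that version and know of no published proof, so we can compare our argument only with analyses of neighboring estimators. The closest is that of García Trillos and Murray (2020), who combine barrier functions, concentration at every vertex, and regularity theory for a limiting differential equation. Green et al. (2021) use eigenvalue bounds for the random Laplacian. For the harmonic estimator, Calder et al. (2020) use random walks, and Du et al. (2017) expand a random matrix inverse. These results do not give the pointwise constants needed for (2). Our proof needs none of these tools. It uses Taylor's theorem and a moment bound for sums of independent variables, applied at one location at a time.

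We establish the following.

1. The estimator has an explicit first order expansion in mean square, in every dimension (Theorem 1).

2. Formula (2) follows, with explicit constants and with the customary remainder $o\big((\operatorname{tr}H)^2+1/(n|H|^{1/2})\big)$ (Theorem 2). Two qualifications to the printed formula are unavoidable. The constants depend on $\gamma/\mu$, and for very small bandwidths the remainder need not be $o(\operatorname{tr}H)$.

3. The estimator is equivalent to a supervised smoother with a different kernel, so the two have the same rate (Theorem 3).

The ingredients have precedents. Approximating a penalized estimator by an equivalent kernel is the method of Silverman (1984), and geometric series for graph smoothers appear in Zhou et al. (2004). García Trillos and Murray (2020) also substitute a noise-dependent comparison function into the normal equations. Localizing an energy estimate with a slowly varying weight is a device of Agmon (1982); see Steinerberger (2022) for Agmon estimates on graphs.

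## 2 Preliminaries

We treat $n$ and $N$ as nonrandom. When labels are assigned independently with probability $\mu>0$, this amounts to conditioning on which points are labeled. Then $n/N\to\mu$ almost surely, so every fixed $\gamma$ is allowed by (T). Put

$$h^2=\operatorname{tr}H,\qquad s=p(x)|H|^{1/2},\qquad k=ns,\qquad \eta=h+k^{-1/2},\qquad a=\frac{n}{n+2\gamma N}.$$

By (T), $\eta\to0$ and $a\ge a_0$ for some $a_0>0$. We write $\langle u\rangle=1+|u|$. Constants $C$ do not depend on $n$ or on the locations $u,v,w$ below.

**The estimator.** If (1) has several minimizers, take the one of least Euclidean norm. The normal equations say that at each design point $z$,

$$\sum_{j\le n}K_H(z,X_j)\big(\widetilde m(z)-Y_j\big)+2\gamma\sum_{j\le N}K_H(z,X_j)\big(\widetilde m(z)-\widetilde m(X_j)\big)=0. \tag{3}$$

As in Delalleau et al. (2005), we use the same equation to define $\widetilde m(z)$ elsewhere, with $\widetilde m(z)=0$ if all its coefficients vanish. One may instead regard $x$ as a vertex of the graph by fixing $X_N=x$. The proof covers both conventions.

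The least norm minimizer is linear in $Y$. Truncating its entries at $\pm\max_j|Y_j|$ increases neither (1) nor the norm, and so leaves it unchanged. By (3), $|\widetilde m(z)|\le\max_j|Y_j|$ for all $z$ and $Y$. The coefficients of the $Y_j$ in $\widetilde m(z)$ therefore have absolute sum at most one, and

$$\mathbb E\big[\widetilde m(z)^2\mid X_1,\ldots,X_N\big]\le C. \tag{4}$$

**The equivalent kernel.** Let $K^{*j}$ be the $j$-fold convolution of $K$, and define

$$G=\sum_{j\ge1}a(1-a)^{j-1}K^{*j},\qquad\text{so that}\qquad G=aK+(1-a)K*G. \tag{5}$$

This is an even probability density with covariance $(\nu/a)I$. It also satisfies the tail bound in (K). Indeed, for $\ell=2D+8$, the inequality $\langle v_1+\cdots+v_j\rangle^\ell\le j^{\ell-1}\sum_i\langle v_i\rangle^\ell$ gives $\langle u\rangle^\ell K^{*j}(u)\le Cj^\ell$, which is summable against the geometric weights.

**Local averages.** The rescaled points $U_j=H^{-1/2}(X_j-x)$ have density $sq$ and regression function $f$, where

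$$q(u)=\frac{p(x+H^{1/2}u)}{p(x)},\qquad f(u)=m(x+H^{1/2}u).$$

By (M), for all $u$ we have $q(u)\le C$ and $|q(u)-1|+|f(u)-f(0)|\le Ch|u|$. For $L\in\{n,N\}$, define

$$S_L[\phi]=\frac1{Ls}\sum_{j\le L}\phi(U_j).$$

We use the inequality of Rosenthal (1970): independent centered variables satisfy $\mathbb E(\sum\xi_j)^{10}\le C\{(\sum\mathbb E\xi_j^2)^5+\sum\mathbb E\xi_j^{10}\}$, with $C$ absolute. Write $\|\xi\|_\ell=(\mathbb E|\xi|^\ell)^{1/\ell}$.

**Lemma.** *Let $\phi$ be nonrandom, with $|\phi(v)|\le A\langle v-u\rangle^{-D-2}$ for all $v$. Then*

$$\Big\|S_L[\phi]-\int\phi q\Big\|_{10}\le \frac{CA}{\sqrt k},\qquad \Big\|S_L[\phi]-\int\phi\Big\|_{10}\le CA\eta\langle u\rangle. \tag{6}$$

*Both bounds remain true when up to three of the $U_j$ are fixed at arbitrary values.*

*Proof.* For $\ell=2,10$, the $\ell$th central moments of the summands add up to at most $CA^\ell(Ls)^{1-\ell}\le CA^\ell k^{1-\ell}$. Rosenthal's inequality gives the first bound. The second follows because $\int|\phi||q-1|\le CAh\langle u\rangle$. Moving three points changes $S_L[\phi]$ by at most $6A/k$. $\square$

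## 3 The Risk of the Regularized Estimator

Our approximation to $\widetilde m(x+H^{1/2}u)$ is the true function, plus a constant bias, plus smoothed noise:

$$g(u)=f(u)+b+\frac1k\sum_{j\le n}G(u-U_j)\epsilon_j,\qquad b=\frac\nu a\,\Delta_{p,H}m(x).$$

**Theorem 1.** *Under (M), (K) and (T), we have $\mathbb E(\widetilde m(x)-g(0))^2=o(h^4+1/k)$ and*

$$\mathbb E\big(\widetilde m(x)-m(x)\big)^2=\frac{\sigma^2\int G^2}{np(x)|H|^{1/2}}+\Big(\frac\nu a\,\Delta_{p,H}m(x)\Big)^2+o\Big(h^4+\frac1k\Big). \tag{7}$$

*Proof.* Let $e(u)=\widetilde m(x+H^{1/2}u)-g(u)$, and write $\phi_u(v)=\phi(u-v)$ for any function $\phi$. Dividing (3) by $(n+2\gamma N)s$ gives

$$aS_n[K_u]\,e(u)+(1-a)S_N\big[K_u\cdot(e(u)-e)\big]=T(u), \tag{8}$$

where the residual is

$$T(u)=aS_n\big[K_u\cdot(Y-g(u))\big]+(1-a)S_N\big[K_u\cdot(g-g(u))\big]$$

and $Y$ takes the value $Y_j$ at $U_j$. We bound $e$ in terms of $T$, and then show that $T$ is small.

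*Step 1: A deterministic inequality.* Set

$$\omega(u)=(1+\beta|u|)^{-D-6},\qquad J=K\cdot(1/\omega-1),\qquad \kappa(u)=2aS_n[K_u]-S_N[J_u].$$

By dominated convergence, we can fix $\beta\in(0,1]$ so small that $\int J\le a_0/2$. Multiply (8) by $2e(u)$ and use $2y(y-z)\ge y^2-z^2$ to get

$$2aS_n[K_u]\,e(u)^2+(1-a)S_N\big[K_u\cdot(e(u)^2-e^2)\big]\le2e(u)T(u). \tag{9}$$

Abbreviate $e_i=e(U_i)$, $\omega_i=\omega(U_i)$ and $K_{ij}=K(U_i-U_j)$. Since $K$ is even and $\omega_j\le\omega_i/\omega(U_i-U_j)$,

$$\sum_{i,j}\omega_iK_{ij}(e_i^2-e_j^2)=\sum_{i,j}e_i^2K_{ij}(\omega_i-\omega_j)\ge-\sum_{i,j}\omega_ie_i^2J(U_i-U_j).$$

Summing (9) over $u=U_i$ with weights $\omega_i$, and separately taking $u=0$, we obtain

$$S_N\big[\omega\cdot(\kappa e^2-2eT)\big]\le0,\qquad (\kappa e^2-2eT)(0)\le S_N[Ke^2]\le CS_N[\omega e^2].$$

Because $2eT\le\frac a2e^2+\frac2aT^2$, we have

$$\kappa e^2-2eT\ge\tfrac a2e^2-F,\qquad\text{where}\qquad F=\tfrac2aT^2+(a-\kappa)_+e^2.$$

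The first of the two inequalities now gives $\frac a2S_N[\omega e^2]\le S_N[\omega F]$. The second then gives

$$e(0)^2\le C\big(F(0)+S_N[\omega F]\big). \tag{10}$$

*Step 2: The mean of $F(u)$.* Fix $u$. Throughout this step, up to two design points may be held fixed. Write $T=T_0+T_1$, where $T_1$ collects the terms containing the $\epsilon_j$.

The noiseless part is

$$T_0(u)=aS_n\big[K_u\cdot(f-f(u)-b)\big]+(1-a)S_N\big[K_u\cdot(f-f(u))\big].$$

The first bound in (6), with $A=Ch\langle u\rangle$, gives $\|T_0(u)-r(u)\|_2\le Ch\langle u\rangle/\sqrt k$, where

$$r(u)=\int K(v)\big(f(u+v)-f(u)\big)q(u+v)\,dv-\nu\Delta_{p,H}m(x).$$

Put $\alpha=H^{1/2}\nabla m(x)$, $\zeta=H^{1/2}\nabla p(x)/p(x)$ and $Q=H^{1/2}\mathcal H_m(x)H^{1/2}$. For fixed $u$ and $v$, Taylor expansion at $x$ gives

$$\big(f(u+v)-f(u)\big)q(u+v)=\big\{(1+\zeta^Tu)\alpha+Qu\big\}^Tv+(\alpha^Tv)(\zeta^Tv)+\tfrac12v^TQv+o(h^2).$$

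Since $m$ and $p$ are bounded, the remainder is at most $Ch^2\langle u\rangle^2\langle v\rangle^2$ in absolute value for all $u,v$. Against $K$, the term linear in $v$ integrates to zero, and the quadratic terms integrate to $\nu\Delta_{p,H}m(x)$. By dominated convergence,

$$r(u)=o(h^2)\ \text{ for each }u,\qquad |r(u)|\le Ch^2\langle u\rangle^2. \tag{11}$$

The noise part is $T_1(u)=k^{-1}\sum_{j\le n}t(U_j)\epsilon_j$, where

$$t(w)=aK(u-w)-aS_n[K_u]\,G(u-w)+(1-a)S_N\big[K_u\cdot(G_w-G(u-w))\big].$$

If the averages are replaced by Lebesgue integrals, this becomes $(aK+(1-a)K*G-G)(u-w)$, which is zero by (5). Since $\langle u-w\rangle\le\langle u-v\rangle\langle v-w\rangle$, the second bound in (6) applies with $A=C\langle u-w\rangle^{-D}$. Hence

$$\mathbb E\big[t(w)^2\mid U_j=w\big]\le C\eta^2\langle u\rangle^2\langle u-w\rangle^{-2D}.$$

Integrate against the density $sq(w)$ for each free $U_j$, and use the bound directly for the fixed ones. This gives

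$$\mathbb ET_1(u)^2=\frac{\sigma^2}{k^2}\sum_{j\le n}\mathbb E\,t(U_j)^2\le\frac{C(ns+2)\eta^2\langle u\rangle^2}{k^2}\le\frac{C\eta^2\langle u\rangle^2}{k}.$$

For the remaining term of $F$, let $\bar\kappa=2a-\int J\ge3a/2$. Then $(a-\kappa)_+\le(2/a)^4|\kappa-\bar\kappa|^5$, so (6) gives $\|(a-\kappa(u))_+\|_2\le C\eta^5\langle u\rangle^5$. By (4), the mean of $e(u)^2$ given the design is at most $C(1+S_n[G_u^2]/k)$, which is bounded in $L^2$ by the first part of (6). Cauchy–Schwarz therefore bounds the mean of $(a-\kappa(u))_+e(u)^2$ by $C\eta^5\langle u\rangle^5$. Altogether,

$$\mathbb EF(u)\le C\Big\{r(u)^2+\Big(\frac{\eta^2}k+\eta^5\Big)\langle u\rangle^5\Big\}. \tag{12}$$

*Step 3: Integration.* Take expectations in (10). In the $i$th term of $S_N[\omega F]$, condition on $U_i=u$ and apply (12). If $X_N=x$ is fixed, its term is at most $F(0)/k$. Since $\int\omega(u)\langle u\rangle^5du<\infty$, (11) and dominated convergence give

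$$\mathbb Ee(0)^2\le C\Big\{r(0)^2+\int\omega r^2+\frac{\eta^2}k+\eta^5\Big\}=o\Big(h^4+\frac1k\Big).$$

This is the first assertion. Finally, by (6),

$$\mathbb E\big(g(0)-m(x)\big)^2=b^2+\frac{\sigma^2}k\,\mathbb ES_n[G^2]=b^2+\frac{\sigma^2}k\Big(\int G^2+O(\eta)\Big).$$

The cross term with $e(0)$ is $o(h^4+1/k)$ by Cauchy–Schwarz, and (7) follows. $\square$

Vertices with atypical neighborhoods enter only through $(a-\kappa)_+$, and only on average. For this reason we need no connectivity of the graph, no logarithmic factor in (T), and only two moments of the noise.

## 4 Consequences for Semi-Supervised Regression

We now take the setting of Lafferty and Wasserman, in which $\gamma$ is fixed and $n/N\to\mu>0$. Then $a\to a_*=\mu/(\mu+2\gamma)$. Let $G_*$ be the kernel (5) with $a=a_*$. The geometric weights converge in $\ell^1$, so $G\to G_*$ uniformly and in $L^1$, and hence in $L^2$.

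### 4.1 The Formula of Lafferty and Wasserman

Formula (2) contains an inverse operator, for which no boundary conditions are specified. To give it meaning, suppose that $m$ is $C^2$ and $p$ is $C^1$ near $x$, and put $\tau=\gamma/\mu$. We let $(I-\tau\Delta_{p,H})^{-1}\Delta_{p,H}m$ denote any $C^2$ solution $V$ of

$$V-\tau\Delta_{p,H}V=\Delta_{p,H}m$$

on a fixed neighborhood of $x$ that is bounded uniformly in $H$. The choice does not affect the result.

**Theorem 2.** *In this setting, under (M), (K) and (T), the MSE of $\widetilde m(x)$ is given by (2) with*

$$c_1=\frac{\mu+\gamma}{\mu}\int G_*^2,\qquad c_2=\frac{\mu+2\gamma}{\mu+\gamma}\,\nu,$$

*and with remainder $o\big((\operatorname{tr}H)^2+1/(n|H|^{1/2})\big)$. In particular, the remainder is $o(\operatorname{tr}H)$ whenever $n|H|^{1/2}\operatorname{tr}H$ is bounded away from zero.*

*Proof.* By (7), it is enough to show that $V(x)=\Delta_{p,H}m(x)+o(h^2)$. Let $\psi(z)=|z-x|^4/h$. On a small fixed closed ball about $x$, differentiation gives $\Delta_{p,H}\psi(z)\le Ch|z-x|^2$.

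Let $z$ maximize $V-\psi$ on this ball. Then $\psi(z)\le V(z)-V(x)\le C$, so $z\to x$ and $z$ is eventually interior. At an interior maximum, $\Delta_{p,H}(V-\psi)(z)\le0$. Therefore

$$V(x)\le V(z)-\psi(z)\le\Delta_{p,H}m(z)+Ch|z-x|^2-\frac{|z-x|^4}h\le\Delta_{p,H}m(z)+\frac{C^2h^3}4.$$

By continuity, the right side is $\Delta_{p,H}m(x)+o(h^2)$. The same argument for $-V$ and $-m$ gives the lower bound. $\square$

At $\gamma=0$ the constants are the classical $\int K^2$ and $\nu$.

### 4.2 The Constants and the Remainder

Suppose first that $n|H|^{1/2}\operatorname{tr}H\to\infty$, as happens at the rate-optimal bandwidth. Then the MSE and both leading terms of (2) are $o(\operatorname{tr}H)$. So (2) holds exactly as printed, whatever the constants, but it does not determine the rate. The smaller remainder in Theorem 2 does.

For smaller bandwidths the constants matter, and $c_1$ cannot be independent of $\gamma$. If it were, the case $\gamma=0$ would force $c_1=\int K^2$, and (2) would say that the penalty multiplies the variance by $1/(1+\tau)=1-\tau+O(\tau^2)$. For the Gaussian kernel, $\int K^{*i}K^{*j}=(2\pi(i+j))^{-D/2}$, so the true factor is

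$$\frac{\int G_*^2}{\int K^2}=a_*^2\sum_{j\ge2}(j-1)(1-a_*)^{j-2}\Big(\frac2j\Big)^{D/2}=1-4\Big(1-\big(\tfrac23\big)^{D/2}\Big)\tau+O(\tau^2).$$

For $D\ge2$ the coefficient of $-\tau$ is at least $4/3$, so the two factors differ for all small $\tau>0$. With $m=0$, $\sigma>0$ and $n|H|^{1/2}\operatorname{tr}H=1$, the resulting discrepancy in the MSE has exact order $\operatorname{tr}H$.

Nor can the remainder be $o(\operatorname{tr}H)$ for every bandwidth, even at $\gamma=0$. Take a box kernel, $m=0$, $\sigma>0$, and $p$ constant near $x$. The number $B$ of labeled points in the window is binomial with mean $k$, and the MSE is

$$\sigma^2\,\mathbb E[B^{-1};B>0]=\sigma^2\big(k^{-1}+(1+o(1))k^{-2}\big).$$

The second term exceeds $\operatorname{tr}H$ if $k$ grows slowly enough. An asymptotic MSE must therefore allow a relative error $o(1)$ in the variance, as is standard (Ruppert and Wand, 1994).

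### 4.3 An Equivalent Supervised Estimator

Let $\widehat m$ be the ordinary kernel regression estimator with kernel $G_*$ and bandwidth $H$, computed from the labeled data alone.

**Theorem 3.** *Under (M), (K) and (T), with $\gamma$ fixed and $n/N\to\mu>0$,*

$$\mathbb E\big(\widetilde m(x)-\widehat m(x)\big)^2=o(h^4+1/k).$$

*Proof.* The kernel $G_*$ satisfies (K) with $\nu/a_*$ in place of $\nu$. Apply Theorem 1 to the pairs $(K,\gamma)$ and $(G_*,0)$. Since $a\to a_*$ and $G\to G_*$, the two approximations $g(0)$ differ by $o(h^4+1/k)$ in mean square. $\square$

In particular, let $H=\lambda^2H_0$ with $H_0$ fixed, $\Delta_{p,H_0}m(x)\ne0$ and $\sigma>0$. By (7), both estimators have risk of exact order $\lambda^4+1/(n\lambda^D)$. The best choice of $\lambda$ gives $n^{-4/(4+D)}$, for every $\gamma$ and $\mu$.

## 5 Conclusion

To first order, the Laplacian penalty in (1) replaces the kernel by a geometric mixture of its convolution powers. Once this mixture is written down, the risk follows from the normal equations and one weighted inequality. The constants in the bias and variance change but their orders do not, which confirms the conclusion of Lafferty and Wasserman. We have not treated the regime $\gamma N/n\to\infty$, in which the equivalent kernel becomes much wider than the bandwidth.
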